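\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{protocol}{Protocol}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Removing the weights from the Ridge Regression identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An identity of Zhdanov and Vovk equates a weighted square loss of online Ridge Regression with the regularized loss of the best linear predictor. We extend it to a guarantee in which any part of each loss can be left unweighted, and we find what this costs. Take $T$ steps, inputs in the unit ball of $\R^n$, outcomes in $[-1,1]$, and regularization parameter $a$. For large $T$, the worst-case regret of clipped Ridge Regression is $4n\ln(T/(4an))$ up to a term logarithmic in $n$ and $1/a$. This answers a question of Zhdanov and Kalnishkan. For $n\ge2$ and large $T$, the smallest worst-case regret of any algorithm is $n\ln(T/(an))-\ln(1+n/a)$ up to an absolute additive constant, so the bound of Vovk, Azoury and Warmuth can be beaten. We also give bounds that are logarithmic in the loss instead of $T$, and kernel versions for Ridge Regression.
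\end{abstract}

\section{Introduction}\label{sec:intro}
In online regression a learner sees an input vector, predicts a real outcome, and is charged the square of the error. No model for the data is assumed. The learner's total charge is compared with $M_T$, the regularized loss over $T$ steps of the best linear predictor in hindsight, and the difference is called the regret.

The main theorem of \citet{ZV} says that the losses of Ridge Regression add up exactly to $M_T$ once each is multiplied by a suitable weight in $(0,1]$. The learner, however, pays the unweighted losses. We study the cost of removing the weights.

Theorem~\ref{thm:main} contains the identity as a special case and bounds the cost of removing the weights from any parts of the losses. These parts may be chosen in hindsight, and the data need not be bounded. Its proof is short. The bulk of the paper shows that it leads to sharp answers to two questions. Let the inputs lie in the unit ball of $\R^n$ and the outcomes in $[-1,1]$, let $a$ be the regularization parameter, and let $T$ be large. By Theorem~\ref{thm:ridge}, the worst-case regret of Ridge Regression with clipped predictions is
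\[
  4n\ln\frac{T}{4an}-O\Bigl(\ln\Bigl(2n+\frac na\Bigr)\Bigr).
\]
By Theorem~\ref{thm:minimax}, for $n\ge2$ the worst-case regret of the best algorithm is
\[
  n\ln\frac{T}{an}-\ln\Bigl(1+\frac na\Bigr)+O(1).
\]
The constants implicit in $O$ are absolute.

The identity is implicit in \citet{AW}. Its kernel form is studied by \citet{ZK}, and \citet{QRZ} state it for a general regularization matrix. To our knowledge, the best earlier bound for clipped Ridge Regression is $4n\ln(1+T/(an))$ \citep{AW,ZV,ZK}. Zhdanov and Kalnishkan ask, after their Corollary~3, whether it is optimal. For bounded inputs the known lower bound was $n\ln T$ to leading order \citep{Vovk01}. Even for unbounded inputs, the coefficient $4$ in the determinant form of the bound was only known not to be reducible below $3/(2\ln2)\approx2.164$ \citep{ZV}. We close both gaps and lower the upper bound by $4n\ln4$ asymptotically.

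For arbitrary algorithms, the benchmark is the bound $n\ln(1+T/(an))$ of the Vovk--Azoury--Warmuth (VAW) algorithm \citep{Vovk01,AW}, whose leading term is optimal. \citet{GGHS} refine Vovk's lower bound to $n(\ln(T/n)-\ln\ln T-3)$, for an unregularized comparator and inputs known in advance. For constant one-dimensional inputs the term $-\ln\ln T$ is really present \citep{TW}. Theorem~\ref{thm:minimax} shows that it is absent from the worst case over sequentially revealed inputs. Without regularization that worst case has linear regret for $n\ge2$ \citep{CQRZ}. Bounds logarithmic in the comparator's loss were proved by \citet{OCG} and \citet{MC} for algorithms of their own. We obtain such bounds for clipped Ridge Regression and for VAW, with the best possible leading coefficients.

Section~\ref{sec:protocol} states the guarantees. Section~\ref{sec:merge} describes the algorithm that attains the second formula above. Sections~\ref{sec:proof1}--\ref{sec:proof3} prove the three theorems, and Section~\ref{sec:kernel} treats kernels.

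\section{The protocol and the loss guarantees}\label{sec:protocol}
\begin{protocol}
At each step $t=1,2,\dots$, Reality reveals $x_t\in\R^n$, Learner outputs a real prediction, and Reality reveals $y_t\in\R$.
\end{protocol}

\begin{algo}[Ridge Regression with parameter $a>0$]
Put
\[
  A_t=aI+\sum_{s\le t}x_sx_s',\qquad b_t=\sum_{s\le t}y_sx_s,\qquad \theta_t=A_t^{-1}b_t .
\]
At step $t$ predict $\gamma_t=\theta_{t-1}'x_t$.
\end{algo}

All norms on $\R^n$ are Euclidean. We write
\[
  h_t=x_t'A_{t-1}^{-1}x_t,\qquad
  \ell_t=\frac{h_t}{1+h_t}=x_t'A_t^{-1}x_t,
\]
\[
  M_T=\min_{\theta\in\R^n}\Bigl(\sum_{t=1}^T(y_t-\theta'x_t)^2+a\|\theta\|^2\Bigr).
\]
The \emph{regret} of a learner is its cumulative square loss minus $M_T$. Whenever $\|x_t\|\le Z$ for all $t$, we put $\kappa=Z^2/a$, so that $h_t\le\kappa$. Theorem~1 of \citet{ZV} is the equality
\begin{equation}\label{eq:ZV}
  \sum_{t=1}^T\frac{(y_t-\gamma_t)^2}{1+h_t}=M_T .
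\end{equation}

\begin{theorem}\label{thm:main}
For any inputs and outcomes, any $U>0$, and any numbers $u_1,\dots,u_T\in[0,U]$,
\begin{align}
  \sum_{t=1}^T\Bigl(u_t+\frac{(y_t-\gamma_t)^2-u_t}{1+h_t}\Bigr)-M_T
  &=\sum_{t=1}^Tu_t\ell_t \label{eq:main0}\\
  &\le\int_0^\infty\ln\det\Bigl(I+\frac1a\sum_{t:\,u_t>s}x_tx_t'\Bigr)ds \label{eq:main1}\\
  &\le U\ln\det\Bigl(I+\frac1{aU}\sum_{t=1}^Tu_tx_tx_t'\Bigr). \label{eq:main2}
\end{align}
If $\|x_t\|\le Z$ for all $t$, the last expression is at most
\begin{equation}\label{eq:main3}
  nU\ln\Bigl(1+\frac{\kappa}{nU}\sum_{t=1}^Tu_t\Bigr).
\end{equation}
\end{theorem}

The number $u_t$ is the part of the $t$th loss that is counted in full. For $u_t\equiv0$ all the right-hand sides vanish and we recover \eqref{eq:ZV}. For $u_t=(y_t-\gamma_t)^2$ we get a bound on the unweighted loss that needs no assumption on the outcomes. An intermediate choice gives the following.

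\begin{corollary}\label{cor:clip}
Let $|y_t|\le Y$ for all $t$, let $\gamma_t^Y$ be the point of $[-Y,Y]$ nearest to $\gamma_t$, and let $L_T=\sum_{t\le T}(y_t-\gamma_t^Y)^2$. Then
\begin{equation}\label{eq:clipdet}
  L_T\le M_T+4Y^2\ln\det\Bigl(I+\frac1a\sum_{t=1}^T\frac{(y_t-\gamma_t^Y)^2}{4Y^2}\,x_tx_t'\Bigr).
\end{equation}
If also $\|x_t\|\le Z$ for all $t$, then
\begin{equation}\label{eq:clip}
  L_T-M_T\le4nY^2\ln\Bigl(1+\frac{\kappa L_T}{4nY^2}\Bigr)
  \le4nY^2\ln\Bigl(1+\frac{\kappa(1+\kappa)M_T}{4nY^2}\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
Take $u_t=(y_t-\gamma_t^Y)^2$ and $U=4Y^2$. Since $u_t\le(y_t-\gamma_t)^2$, the left-hand side of \eqref{eq:main0} is at least $L_T-M_T$. The last inequality uses $L_T\le(1+\kappa)M_T$, which follows from \eqref{eq:ZV}.
\end{proof}

Corollary~1 of \citet{ZV} is \eqref{eq:clipdet} with each coefficient $(y_t-\gamma_t^Y)^2/(4Y^2)$ increased to $1$. Corollary~3 of \citet{ZK} is the first inequality of \eqref{eq:clip} with $L_T$ inside the logarithm increased to $4Y^2T$. The next theorem shows that little more can be gained.

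Call a sequence \emph{admissible} if $\|x_t\|\le Z$ and $|y_t|\le Y$ for all $t$, where $Y,Z>0$. From now on, asymptotic notation and the words ``for large $T$'' refer to $T\to\infty$ with $n$ and $\kappa$ fixed.

\begin{theorem}\label{thm:ridge}
Let $R_T$ be the largest regret of clipped Ridge Regression over admissible sequences of length $T$. For every $n\ge1$ and $\kappa>0$, and for large $T$,
\[
  -12\ln n-4\ln(2+\kappa)-43
  \;\le\;\frac{R_T}{Y^2}-4n\ln\frac{\kappa T}{4n}\;\le\;o(1).
\]
\end{theorem}

In particular, the coefficient $4$ in Corollary~1 of \citet{ZV} is optimal in every dimension, including $n=1$, and for bounded inputs. The $4$ inside the logarithm cannot be replaced by a larger constant valid for all $n$, since the gap between the two bounds is sublinear in $n$. The sequences giving the lower bound depend on $T$. On them every $\gamma_t$ lies in $[-Y,Y]$, so clipping never takes effect.

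\begin{remark}
The upper bound does need clipping. Let $n=1$ and $T-1\ge1/\kappa$. Repeat $(x,y)=(\sqrt{a/(T-1)},Y)$ for $T-1$ steps and finish with $(Z,0)$. Then $\gamma_T^2=(T-1)\kappa Y^2/4$ and $h_T=\kappa/2$. By \eqref{eq:main0}, the regret of unclipped Ridge Regression is at least $(T-1)\kappa^2Y^2/(8+4\kappa)$.
\end{remark}

Theorem~\ref{thm:main} also applies to the VAW algorithm, which predicts $\hat\gamma_t=b_{t-1}'A_t^{-1}x_t=(1-\ell_t)\gamma_t$. By \eqref{eq:ZV}, $M_t-M_{t-1}=(1-\ell_t)(y_t-\gamma_t)^2$. Expanding the squares gives the relation underlying the analysis of \citet{AW}:
\begin{equation}\label{eq:vawstep}
  (y_t-\hat\gamma_t)^2-(M_t-M_{t-1})
  =\ell_t\bigl(y_t^2-(1-\ell_t)\gamma_t^2\bigr)
  \le\ell_t(y_t^2-\hat\gamma_t^2).
\end{equation}

\begin{corollary}\label{cor:vaw}
On every admissible sequence, the cumulative loss $\hat L_T$ of VAW satisfies
\[
  \hat L_T-M_T\le nY^2\ln\Bigl(1+\frac{\kappa\hat L_T}{nY^2}\Bigr)+nY^2,
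  \qquad
  \hat L_T\le2M_T+2nY^2\ln(1+2\kappa).
\]
\end{corollary}
\begin{proof}
Fix $\eta>0$ and put $\phi(v)=v^2/(v+\eta)$. With $d=y_t-\hat\gamma_t$,
\[
  \ell_t(y_t^2-\hat\gamma_t^2)-\eta d^2=2\ell_ty_td-(\ell_t+\eta)d^2\le Y^2\phi(\ell_t).
\]
Hence $\hat L_T-M_T\le\eta\hat L_T+Y^2\sum_t\phi(\ell_t)$.

For $0<s\le\kappa$, apply \eqref{eq:main3} with $U=1$ and $u_t$ the indicator of $\ell_t>s$. This gives
\[
  \sum_t(\ell_t-s)_+\le\max_{k\ge0}\Bigl(n\ln\Bigl(1+\frac{\kappa k}n\Bigr)-sk\Bigr)
  =n\Bigl(\ln\frac\kappa s-1+\frac s\kappa\Bigr)
  =n\int_0^\kappa\frac{(v-s)_+}{v^2}\,dv,
\]
where $k$ is real. On $[0,\kappa]$ we have $\phi(v)=\int_0^\kappa(v-s)_+\phi''(s)\,ds$ with $\phi''\ge0$. Integrating the last display against $\phi''$ yields
\[
  \sum_t\phi(\ell_t)\le n\int_0^\kappa\frac{\phi(v)}{v^2}\,dv=n\ln\Bigl(1+\frac\kappa\eta\Bigr).
\]
The two claims follow by taking $\eta=nY^2/\hat L_T$ (the case $\hat L_T=0$ is trivial) and $\eta=1/2$.
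\end{proof}

We now turn to the best guarantee available to any algorithm.

\begin{theorem}\label{thm:minimax}
Let $V_T$ be the infimum, over all strategies for Learner, of the supremum of the regret over admissible sequences of length $T$. For every $n\ge2$ and $\kappa>0$, and for large $T$,
\[
  -3\;\le\;\frac{V_T}{Y^2}-\Bigl(n\ln\frac{\kappa T}{n}-\ln(1+n\kappa)\Bigr)\;\le\;11 .
\]
The upper bound is attained by Algorithm~\ref{alg:merge} below, which does not use $T$. The lower bound also holds for $n=1$.
\end{theorem}

Thus the VAW bound $nY^2\ln(1+\kappa T/n)$ exceeds the optimum by $Y^2\ln(1+n\kappa)$, up to an absolute multiple of $Y^2$. Since $M_T\le Y^2T$, the lower bound also shows that the coefficient $nY^2$ of the logarithm in Corollary~\ref{cor:vaw} is optimal. Together, Theorems~\ref{thm:ridge} and~\ref{thm:minimax} and the VAW bound give $R_T/V_T\to4$ in every dimension.

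\section{Merging algorithm}\label{sec:merge}
Replacing $x_t,y_t,a$ by $x_t/Z,\ y_t/Y,\ a/Z^2$ divides all losses by $Y^2$ and preserves $\kappa$. In this section and in Sections~\ref{sec:proof2} and~\ref{sec:proof3} we therefore take $Y=Z=1$ and $a=1/\kappa$.

We use the standard guarantee of the Aggregating Algorithm for the square loss; see \citet{Vovk01}.

\begin{lemma}\label{lem:AA}
Let the outcomes and the predictions of finitely many experts lie in $[-1,1]$. Give expert $i$ a weight $p_i>0$, with $\sum_ip_i\le1$. At every step and for every $i$, the cumulative square loss of the Aggregating Algorithm with learning rate $1/2$ exceeds that of expert $i$ by at most $2\ln(1/p_i)$.
\end{lemma}

\begin{algo}\label{alg:merge}
Put $a_j=2^ja$, and let $j_{\max}$ be the least $j\ge0$ with $a_j\ge n/4$. For each $j=0,\dots,j_{\max}$ create two experts, both of weight $p_j=1/(2(j+1)(j+2))$.
\begin{enumerate}
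\item The first predicts $g_t^j$, the prediction of VAW with parameter $a_j$ clipped to $[-1,1]$.
\item The second predicts $2g_t^j$ clipped to $[-1,1]$.
\end{enumerate}
Merge these experts as in Lemma~\ref{lem:AA}.
\end{algo}

The experts cover three situations. If $\theta_T$ is short, a larger regularization parameter costs little and shrinks the determinant. If $\theta_T'A_T\theta_T$ is large compared with the sum of the squared predictions, doubling the predictions is profitable. In the remaining situation we apply \eqref{eq:main2} with $u_t=1-(g_t^j)^2$, and the matrix there has either a small eigenvalue or a reduced trace.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
For completeness we first derive \eqref{eq:ZV}. Completing the square gives
\begin{equation}\label{eq:square}
  \sum_{s\le t}(y_s-\theta'x_s)^2+a\|\theta\|^2=M_t+(\theta-\theta_t)'A_t(\theta-\theta_t).
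\end{equation}
If $x_t\ne0$, the minimum of $v'A_{t-1}v$ subject to $v'x_t=d$ is $d^2/h_t$. Hence
\begin{equation}\label{eq:step}
  M_t-M_{t-1}=\min_d\Bigl(\frac{d^2}{h_t}+(y_t-\gamma_t-d)^2\Bigr)=\frac{(y_t-\gamma_t)^2}{1+h_t}.
\end{equation}
The outer terms are also equal if $x_t=0$. Summation gives \eqref{eq:ZV}, and with it \eqref{eq:main0}.

Let $S\subseteq\{1,\dots,T\}$ and $A_t^S=aI+\sum_{s\in S,\,s\le t}x_sx_s'$. Since $A_{t-1}\succeq A_{t-1}^S$, every $t\in S$ satisfies
\[
  \ell_t\le\ln(1+h_t)\le\ln\bigl(1+x_t'(A^S_{t-1})^{-1}x_t\bigr)=\ln\det A_t^S-\ln\det A_{t-1}^S .
\]
Therefore
\begin{equation}\label{eq:subset}
  \sum_{t\in S}\ell_t\le\ln\det\Bigl(I+\frac1a\sum_{t\in S}x_tx_t'\Bigr).
\end{equation}
Put $S=\{t:u_t>s\}$ and integrate over $s$ to obtain \eqref{eq:main1}. The integrand vanishes for $s\ge U$, and $\ln\det$ is concave on positive definite matrices, so Jensen's inequality on $[0,U]$ gives \eqref{eq:main2}. Finally, $\det B\le(\tr B/n)^n$ for positive definite $B$ gives \eqref{eq:main3}. \qed

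Applying the determinant argument to a subsequence, as in \eqref{eq:subset}, is a known device in the analysis of linear bandits \citep[Chapter~19]{LS}. The integral in \eqref{eq:main1} is the extension, in the sense of \citet{Lovasz}, of the set function on the right of \eqref{eq:subset}.

We record two more formulas for later use. The first is \eqref{eq:square} at $\theta=0$, and the second follows from $A_t\theta_{t-1}=b_{t-1}+\gamma_tx_t$:
\begin{equation}\label{eq:q}
  q_t:=\theta_t'A_t\theta_t=\sum_{s\le t}y_s^2-M_t,
  \qquad
  \theta_t-\theta_{t-1}=(y_t-\gamma_t)A_t^{-1}x_t .
\end{equation}

\section{Proof of Theorem~\ref{thm:ridge}}\label{sec:proof2}
We have $M_T\le T$ and $L_T\le4T$, so the first inequality of \eqref{eq:clip} gives $L_T\le T+O(\ln T)$. Substituting this back into the same inequality proves the upper bound.

For the lower bound we construct a sequence on which $|\gamma_t|\le1$ for all $t$. By \eqref{eq:step}, step $t$ then adds $(y_t-\gamma_t)^2\ell_t\ge0$ to the regret, so we may ignore any steps we like. Let $e_1,\dots,e_n$ be the standard basis, and put
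\[
  \epsilon=\frac1{4n},\qquad \delta=T^{-1/2},\qquad
  K=\Bigl\lfloor\frac{\epsilon^4T}{13}\Bigr\rfloor,\qquad
  J=\Bigl\lfloor\frac34(1-2\epsilon)T\Bigr\rfloor .
\]
Write $\alpha$ for the current $(1,1)$ entry of $A_t$ and $\beta$ for the first entry of $b_t$. In the first two phases all inputs are multiples of $e_1$. The step $(\xi e_1,y)$ then has prediction $\xi\beta/\alpha$, adds $\xi^2$ to $\alpha$, and adds $y\xi$ to $\beta$.

\textbf{Phase 1: regret in the first coordinate.}
We alternate one long input with many short ones. Inputs of very different lengths are also used against least squares, in the batch setting, by \citet{VZ}.

Begin with $\lceil4a\rceil$ steps $(\xi e_1,1)$, where $\xi\in(0,1/2]$ solves $\lceil4a\rceil\xi(1-\xi)=a$. During these steps $0\le\beta\le\alpha$. At their end $\alpha=\beta=:\alpha_0$, and $\alpha_0\le2a$ because $\xi^2\le\xi(1-\xi)$.

Next come $K$ cycles. Cycle $k$ starts with $\alpha=\beta=\alpha_{k-1}$. Its first step is $(e_1,-1)$. The prediction is $1$, the regret grows by $4/(\alpha_{k-1}+1)$, and afterwards $\alpha-\beta=2$. The cycle continues with $m_k=\lceil8\sqrt{K/k}\rceil$ steps $(\xi e_1,1)$, where $\xi\in(0,1/2]$ solves $m_k\xi(1-\xi)=2$. During these steps $\alpha\ge1$ and $0\le\alpha-\beta\le2$, so the predictions lie in $[-1,1]$. At their end $\alpha=\beta=:\alpha_k$.

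Since $\xi\le4/m_k$, we have $m_k\xi^2\le2\sqrt{k/K}$. Hence
\[
  \alpha_{k-1}+1\le\alpha_k\le2a+k+2k\sqrt{k/K}.
\]
By the inequality $1/(v+w)\ge1/v-w/v^2$, the regret of this phase is at least
\begin{align}
  \sum_{k=1}^K\Bigl(\frac4{2a+k}-\frac8{\sqrt{kK}}\Bigr)
  &\ge4\ln\frac{K+1}{2a+1}-16\notag\\
  &\ge4\ln\frac{\kappa T}{4n}-4\ln\bigl(832\,n^3(2+\kappa)\bigr)-16. \label{eq:phase1}
\end{align}
The phase has at most $4a+1+18K$ steps, which is at most $\epsilon T$ for large $T$. If $n=1$, we skip the next two phases.

\textbf{Phase 2: making the first coefficient large.}
Let $m=\lfloor\epsilon T\rfloor$, and define $\Theta>1$ by $4\Theta(\Theta-1)\alpha_K=m$. As $\alpha_K\le2a+3K$, for large $T$ we have
\[
  \Theta^2\ge\frac m{4\alpha_K}\ge\epsilon^{-3}.
\]
Play $(e_1/(2\Theta),1)$ for $m$ steps. They lead to $\beta=(2\Theta-1)\alpha_K$ and $\alpha=(2\Theta-1)\alpha_K/\Theta$. The ratio $\beta/\alpha$ increases from $1$ to $\Theta$, so the predictions lie in $[0,1/2]$.

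Then play $(e_1/\Theta,1)$ for $J$ steps. These are predicted without error. By \eqref{eq:step} and \eqref{eq:q}, each leaves $\theta_t$ unchanged and adds $1$ to $q_t$. Denote the resulting values of $q_t$ and $\beta$ by $q_*$ and $\beta_*$. Then $q_*\ge J$ and $q_*/\beta_*=\Theta$.

\textbf{Phase 3: regret in the other coordinates.}
For each $j=2,\dots,n$ we play $p=\lfloor(1-\epsilon)J/(6(n-1))\rfloor$ pairs of steps. We maintain the following conditions between pairs: $A_t$ is diagonal, $b_t=\beta e_1$ with $0<\beta\le\beta_*$, and each completed pair has lowered $q=\beta^2/\alpha$ by at most $6$. For large $T$ they imply
\[
  q\ge q_*-(1-\epsilon)J\ge\epsilon q_*\ge\frac2\delta,
  \qquad
  \frac\beta\alpha=\frac q\beta\ge\epsilon\Theta\ge\epsilon^{-1/2}.
\]
Let $\lambda$ be the current $(j,j)$ entry of $A_t$, and define $\xi,z>0$ by
\[
  \xi=(1-2\delta)\frac\alpha\beta,\qquad z^2=\min\Bigl(1-\epsilon,\frac{\delta\lambda}2\Bigr).
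\]
The pair consists of $(\xi e_1+ze_j,-1)$ and $(\xi e_1-ze_j,-1)$. Both inputs are admissible, since $\xi^2\le\epsilon$. Both have squared $A^{-1}$-norm $\xi^2/\alpha+z^2/\lambda\le1/q+\delta/2\le\delta$, where $A$ is the matrix before the pair. In particular, $h_t\le\delta$ at both steps.

The first prediction is $1-2\delta$. By \eqref{eq:q} and the Cauchy--Schwarz inequality, the second differs from $1-2\delta$ by at most $2\delta$. So both lie in $[1-4\delta,1]$.

We check that the conditions are preserved. Each step changes $q$ by $1-(1+\gamma_t)^2/(1+h_t)\ge-3$. The off-diagonal contributions to $A_t$ cancel, as do the contributions to the $j$th entry of $b_t$. The new value of $\beta$ is $\beta-2\xi\ge\beta(1-2/q)>0$.

Each step of this phase adds to the regret at least
\[
  (2-4\delta)^2\frac{h_t}{1+\delta}\ge4(1-5\delta)\ln(1+h_t),
\]
and $\ln(1+h_t)$ is the increment of $\ln\det A_t$. It remains to bound the final diagonal entries. A pair with $z^2<1-\epsilon$ has $\lambda<2/\delta$ and multiplies $\lambda$ by $1+\delta$, so there are only $O(\delta^{-1}\ln\delta^{-1})=o(T)$ such pairs. Every other pair adds $2(1-\epsilon)$ to $\lambda$. The final $(j,j)$ entry is therefore at least
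\[
  2(1-\epsilon)(p-o(T))=(1-o(1))\frac{(1-\epsilon)^2(1-2\epsilon)T}{4(n-1)}\ge(1-o(1))\frac T{4n},
\]
because $(1-\epsilon)^2(1-2\epsilon)\ge1-4\epsilon=(n-1)/n$. As $\delta\ln T\to0$, the regret of this phase is at least
\begin{equation}\label{eq:phase3}
  4(n-1)\ln\frac{\kappa T}{4n}-o(1).
\end{equation}

The three phases use at most $\epsilon T+\epsilon T+J+J/3\le T$ steps, and we fill the remaining steps with $(0,0)$. Adding \eqref{eq:phase1} and \eqref{eq:phase3}, and using $4\ln832+16<43$, completes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{sec:proof3}
\textbf{Part 1: the upper bound.}
Fix an admissible sequence of length $T$. All the estimates below are uniform in this sequence. Put $\Lambda=T/n$ and $\nu=\|\theta_T\|^2$, where $\theta_T$, $q_T$ and $M_T$ refer to the original parameter $a$.

Let $j\le j_{\max}$ be the least nonnegative integer with $a_j(1+\nu)\ge n/4$, and put $d=(a_j-a)\nu$. Then $d=0$ if $j=0$, and $d\le2a_{j-1}\nu<n/2$ otherwise. Also
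\begin{equation}\label{eq:nu}
  1+\nu\ge\max\Bigl(1,\frac{2^{-j}n\kappa}4\Bigr)\ge\frac{2^{-j}(1+n\kappa)}5 .
\end{equation}
Write $g_t=g_t^j$ and
\[
  G=\sum_{t=1}^Tg_t^2,\qquad
  B=a_jI+\sum_{t=1}^T(1-g_t^2)x_tx_t',\qquad
  R=\sum_{t=1}^T(y_t-g_t)^2-M_T .
\]

Apply \eqref{eq:vawstep} with parameter $a_j$. Clipping does not increase the loss, and $y_t^2-\hat\gamma_t^2\le1-g_t^2$. The regularized minimum with parameter $a_j$ is at most $M_T+d$, as we see by substituting $\theta_T$. So Theorem~\ref{thm:main}, with parameter $a_j$, $u_t=1-g_t^2$ and $U=1$, gives
\begin{equation}\label{eq:R}
  R\le d+\ln\det(B/a_j).
\end{equation}
In particular, $R\le n/2+n\ln(1+\kappa T/n)$.

Suppose first that $q_T\ge2G+\Lambda$. We have $(y-2g)^2=2(y-g)^2-y^2+2g^2$, so by \eqref{eq:q}
\[
  \sum_{t=1}^T(y_t-2g_t)^2-M_T=2R-q_T+2G\le O(\ln T)-\Lambda .
\]
The second expert with index $j$ does at least this well. Since $j_{\max}$ does not depend on $T$, Lemma~\ref{lem:AA} shows that the regret of Algorithm~\ref{alg:merge} is negative for large $T$.

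Suppose now that $q_T<2G+\Lambda$, and let $\lambda$ be the least eigenvalue of $B$. From $B\preceq A_T+(a_j-a)I$ and $\tr B\le na_j+T-G$ we get
\[
  \lambda\nu\le\theta_T'B\theta_T\le q_T+d,\qquad \lambda\le a_j+\Lambda .
\]
With $s=G/\Lambda$, it follows that $\lambda(1+\nu)\le(2s+3)\Lambda$ for large $T$. Apply $\ln v\le v-1$ to the other $n-1$ eigenvalues of $B/\Lambda$:
\begin{align*}
  \ln\det(B/\Lambda)&\le\ln\frac\lambda\Lambda+\frac{\tr B}\Lambda-(n-1)\\
  &\le-\ln(1+\nu)+\ln(2s+3)-s+1+o(1)\\
  &\le-\ln(1+\nu)+\ln3+1+o(1).
\end{align*}
By \eqref{eq:nu}, \eqref{eq:R} and Lemma~\ref{lem:AA}, the regret of Algorithm~\ref{alg:merge} is then at most
\[
  n\ln\frac{\kappa T}n-\ln(1+n\kappa)+1+\ln15
  +\Bigl[d-(n-1)j\ln2+2\ln\frac1{p_j}\Bigr]+o(1).
\]
For $j=0$ the bracket equals $\ln16$. For $j\ge1$ and $n\ge2$ we have $n/2-(n-1)j\ln2\le1-j\ln2$, so the bracket is at most
\[
  1+\ln\frac{4(j+1)^2(j+2)^2}{2^j}\le1+\ln225,
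\]
the maximum being at $j=4$. Since $2+3\ln15<11$, the upper bound follows.

\textbf{Part 2: the lower bound.}
Reality will draw each outcome at random, with mean equal to the Ridge Regression prediction, and will adapt the inputs to the past outcomes. Random outcomes are the standard tool for such bounds \citep{Vovk01,GGHS}. They are combined with adaptive inputs by \citet{Lattimore} and \citet{CQRZ}.

Suppose that a unit vector $e$ is an eigenvector of the current matrix $A_t$, with eigenvalue $\lambda_0$. Given $0<z_1\le\dots\le z_m\le1$, put $\lambda_k=\lambda_0+z_1^2+\dots+z_k^2$. A \emph{run along $e$} consists of the following $m$ steps, where $c_k$ denotes the value of $e'\theta_t$ after $k$ of them.
\begin{itemize}
\item If $|z_kc_{k-1}|\le1$, the $k$th input is $z_ke$, and the outcome is drawn from $\{-1,1\}$ with mean $z_kc_{k-1}$.
\item Otherwise the step is \emph{blocked}, and Reality plays $(0,0)$.
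\end{itemize}
A run changes neither the restriction of $A_t$ to $e^\perp$ nor the projection of $\theta_t$ on $e^\perp$.

\begin{lemma}\label{lem:run}
Let $\sigma\ge c_0^2+1/\lambda_0$. Conditionally on the history before the run, $\E c_k^2\le\sigma$ for all $k$, the probability that some step is blocked is at most $\sigma z_m^2$, and the expected increase in the regret of any learner is at least
\[
  \sum_{k=1}^m\frac{z_k^2}{\lambda_k}\bigl(1-\sigma z_k^2\bigr).
\]
\end{lemma}
\begin{proof}
A blocked step has $c_k=c_{k-1}$, and $z_k$ is nondecreasing, so all later steps are blocked too. Hence after an unblocked step $k$ the eigenvalue of $e$ is $\lambda_k$. By \eqref{eq:q}, at such a step
\[
  c_k-c_{k-1}=(y-z_kc_{k-1})\frac{z_k}{\lambda_k}.
\]
Thus $(c_k)$ is a martingale whose $k$th increment has variance at most $z_k^2/\lambda_k^2\le1/\lambda_{k-1}-1/\lambda_k$. This gives $\E c_k^2\le\sigma$. If some step is blocked then $z_m^2c_m^2>1$, so Markov's inequality gives the second claim.

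At an unblocked step put $\gamma=z_kc_{k-1}$ and $\ell=z_k^2/\lambda_k$. The learner's conditional expected loss is at least $1-\gamma^2$, the variance of the outcome. By \eqref{eq:step}, the conditional expected increment of $M_t$ is $(1-\ell)(1-\gamma^2)$. So the conditional expected increment of the regret is at least
\[
  \frac{z_k^2}{\lambda_k}\bigl(1-z_k^2c_{k-1}^2\bigr).
\]
The same bound holds at a blocked step, where it is negative and the regret cannot decrease. Take expectations and sum.
\end{proof}

Reality plays in two stages.

In the first stage it performs a run along each of $e_1,\dots,e_n$, with $m_1=\lceil\sqrt T\rceil$ steps and $z_k^2=T^{-1/4}$. Put $\lambda_*=a+m_1T^{-1/4}$, so that $\lambda_*\sim T^{1/4}$. Lemma~\ref{lem:run} applies with $\sigma=\kappa$. Comparing its sum with an integral, we find that the expected regret of this stage is at least
\begin{equation}\label{eq:stage1}
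  n\bigl(1-\kappa T^{-1/4}\bigr)\ln\frac{\lambda_*}{a+T^{-1/4}}=n\ln(\kappa\lambda_*)-o(1).
\end{equation}
The value $\nu$ of $\|\theta_t\|^2$ at the end of the stage satisfies $\E\nu\le n\kappa$. With probability at most $n\kappa T^{-1/4}$ some step is blocked, and in that case Reality plays $(0,0)$ after the first stage.

Otherwise $A_t=\lambda_*I$, and the second stage begins. Choose an orthonormal basis $f_1,\dots,f_n$ with $\theta_t=\sqrt\nu f_1$. Reality performs a run of $m=\lfloor T/n\rfloor-m_1$ steps along each $f_i$, and then fills the remaining steps with $(0,0)$.

For $i\ge2$ take $z_k=1$. Here $c_0=0$, so we can use $\sigma=1/\lambda_*$, and the run contributes at least
\[
  \Bigl(1-\frac1{\lambda_*}\Bigr)\ln\frac{\lambda_*+m+1}{\lambda_*+1}=\ln\frac T{n\lambda_*}-o(1).
\]

Along $f_1$ we use inputs of growing length. For large $T$ we have $\lambda_*\ge1$ and can take $\sigma=1+\nu$. Put $\delta=(4m\sigma\lambda_*)^{-1/2}$ and $\lambda_k=\lambda_*(1+k\delta)^2$. Then
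\[
  z_k^2=\lambda_*\delta\bigl(2+(2k-1)\delta\bigr)\le2\lambda_*\delta(1+k\delta).
\]
These numbers increase with $k$, and $z_m^2\le\sqrt{\lambda_*/m}+1/2\le1$ for large $T$. Moreover,
\[
  \sigma\sum_{k=1}^m\frac{z_k^4}{\lambda_k}\le4m\sigma\lambda_*\delta^2=1 .
\]
Since $\lambda_k\le(1+\delta)^2\lambda_{k-1}$ and $z_k^2/\lambda_{k-1}\ge\ln(\lambda_k/\lambda_{k-1})$, we also have
\[
  \sum_{k=1}^m\frac{z_k^2}{\lambda_k}\ge2(1-2\delta)\ln(1+m\delta)
  \ge\ln\frac m{4\sigma\lambda_*}-4\delta\ln(1+m\delta).
\]
The last term is $o(1)$ uniformly in $\nu$, because $\delta\le m^{-1/2}$.

So, conditionally on a first stage without blocked steps, the expected regret of the second stage is at least
\[
  n\ln\frac T{n\lambda_*}-\ln(1+\nu)-1-\ln4-o(1).
\]
The possibility of a blocked step in the first stage costs $O(T^{-1/4}\ln T)$ in expectation. By Jensen's inequality, $\E\ln(1+\nu)\le\ln(1+n\kappa)$. Adding \eqref{eq:stage1}, we conclude that every learner has expected regret at least
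\[
  n\ln\frac{\kappa T}n-\ln(1+n\kappa)-1-\ln4-o(1),
\]
where the $o(1)$ does not depend on the learner. Every realization is admissible, and on at least one the regret is no less than its expectation. As $1+\ln4<3$, the proof is complete. \qed

\section{Kernelized Ridge Regression}\label{sec:kernel}
Let $\mathcal F$ be a reproducing kernel Hilbert space on a set $\mathbf X$, with kernel $\mathcal K$. For $S\subseteq\{1,\dots,T\}$ let $\mathbf K_S=(\mathcal K(x_s,x_t))_{s,t\in S}$, and write $\mathbf K_t$ when $S=\{1,\dots,t\}$. An empty determinant equals $1$. With $\mathbf k_t=(\mathcal K(x_s,x_t))_{s<t}$, the quantities of Section~\ref{sec:protocol} become
\begin{align*}
  \gamma_t&=(y_1,\dots,y_{t-1})(aI+\mathbf K_{t-1})^{-1}\mathbf k_t,\\
  h_t&=\bigl(\mathcal K(x_t,x_t)-\mathbf k_t'(aI+\mathbf K_{t-1})^{-1}\mathbf k_t\bigr)/a,\\
  M_T&=\min_{f\in\mathcal F}\Bigl(\sum_{t=1}^T(y_t-f(x_t))^2+a\|f\|_{\mathcal F}^2\Bigr).
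\end{align*}

\begin{theorem}\label{thm:kernel}
For any inputs and outcomes and any $u_1,\dots,u_T\ge0$,
\[
  0\le\sum_{t=1}^T\Bigl(u_t+\frac{(y_t-\gamma_t)^2-u_t}{1+h_t}\Bigr)-M_T
  \le\int_0^\infty\ln\det\Bigl(I+\frac1a\mathbf K_{\{t:\,u_t>s\}}\Bigr)ds .
\]
\end{theorem}
\begin{proof}
We use the reduction in Theorem~3 of \citet{ZV}. Identify the span of the functions $\mathcal K(x_t,\cdot)$, $t\le T$, isometrically with a Euclidean space. Projecting $f$ on this span preserves every $f(x_t)$ and does not increase the norm, so $M_T$ is the corresponding finite-dimensional minimum. For any matrix $X$,
\begin{gather*}
  (aI+XX')^{-1}X=X(aI+X'X)^{-1},\\
  I-X'(aI+XX')^{-1}X=a(aI+X'X)^{-1},\\
  \det(I+XX'/a)=\det(I+X'X/a).
\end{gather*}
Taking the rows of $X$ to be the images of the relevant inputs shows that $\gamma_t$, $h_t$ and the determinants agree with their finite-dimensional counterparts. Now apply Theorem~\ref{thm:main}.
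\end{proof}

\begin{corollary}\label{cor:kernel}
Let $\Gamma$ be a concave function on $[0,\infty)$ such that $\ln\det(I+\mathbf K_S/a)\le\Gamma(|S|)$ for all $S$. If $|y_t|\le Y$ for all $t$, the cumulative loss $L_T$ of the clipped predictions satisfies
\[
  L_T\le M_T+4Y^2\,\Gamma\Bigl(\frac{L_T}{4Y^2}\Bigr).
\]
\end{corollary}
\begin{proof}
Take $u_t=(y_t-\gamma_t^Y)^2$ in Theorem~\ref{thm:kernel}. The average of $|\{t:u_t>s\}|$ over $s\in[0,4Y^2]$ is $L_T/(4Y^2)$, and Jensen's inequality finishes the proof.
\end{proof}

The kernel bounds of \citet{ZV} and \citet{ZK} give $\Gamma(T)$ in place of $\Gamma(L_T/(4Y^2))$. For example, for a Gaussian kernel on a cube in $\R^d$, the log-determinant on $k$ points is $O((\ln k)^{d+1})$ \citep[Theorem~5]{SKKS}. We may then take $\Gamma(k)=C(\ln(e^d+k))^{d+1}$. Since $L_T\le(1+1/a)M_T$, the regret is at most a constant times $(\ln(2+M_T))^{d+1}$, with a constant that does not depend on the sequence or its length.

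\begin{thebibliography}{99}

\bibitem[Azoury and Warmuth(2001)]{AW}
K.~S. Azoury and M.~K. Warmuth.
Relative loss bounds for on-line density estimation with the exponential family of distributions.
\emph{Machine Learning}, 43:211--246, 2001.

\bibitem[Chen et~al.(2026)]{CQRZ}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy.
Self-normalized martingales and uniform regret bounds for linear regression.
arXiv:2605.01628, 2026.

\bibitem[Gaillard et~al.(2019)]{GGHS}
P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz.
Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss.
In \emph{ALT}, 2019. arXiv:1805.11386.

\bibitem[Lattimore(2023)]{Lattimore}
T.~Lattimore.
A lower bound for linear and kernel regression with adaptive covariates.
In \emph{COLT}, 2023.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

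\bibitem[Lov\'asz(1983)]{Lovasz}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem[Moroshko and Crammer(2013)]{MC}
E.~Moroshko and K.~Crammer.
Weighted last-step min-max algorithm with improved sub-logarithmic regret.
arXiv:1301.6058, 2013.

\bibitem[Orabona et~al.(2012)]{OCG}
F.~Orabona, N.~Cesa-Bianchi, and C.~Gentile.
Beyond logarithmic bounds in online learning.
In \emph{AISTATS}, 2012.

\bibitem[Qian et~al.(2024)]{QRZ}
J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy.
Refined risk bounds for unbounded losses via transductive priors.
arXiv:2410.21621, 2024.

\bibitem[Srinivas et~al.(2010)]{SKKS}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: no regret and experimental design.
In \emph{ICML}, 2010.

\bibitem[Takimoto and Warmuth(2000)]{TW}
E.~Takimoto and M.~K. Warmuth.
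The minimax strategy for Gaussian density estimation.
In \emph{COLT}, 2000.

\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2023)]{VZ}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy.
Suboptimality of constrained least squares and improvements via non-linear predictors.
\emph{Bernoulli}, 29, 2023.

\bibitem[Vovk(2001)]{Vovk01}
V.~Vovk.
Competitive on-line statistics.
\emph{International Statistical Review}, 69:213--248, 2001.

\bibitem[Zhdanov and Kalnishkan(2013)]{ZK}
F.~Zhdanov and Y.~Kalnishkan.
An identity for kernel ridge regression.
\emph{Theoretical Computer Science}, 473, 2013. arXiv:1112.1390.

\bibitem[Zhdanov and Vovk(2009)]{ZV}
F.~Zhdanov and V.~Vovk.
Competing with Gaussian linear experts.
arXiv:0910.4683, 2009.

\end{thebibliography}
\end{document}
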